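# LOWER BOUNDS FOR INTERIOR-POINT TRACKING OF SEMIDEFINITE LEAST-SQUARES PROBLEMS WITH A MOVING TARGET

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider strictly feasible semidefinite least-squares problems (SDLS) of order $n$ whose target matrix moves along a segment of length $\Lambda$. From a well-centered start, an adaptation of the full Nesterov-Todd step algorithm of Daili and Achache maintains an $\varepsilon$-solution with $\lceil 3\Lambda\sqrt{n/\varepsilon}\,\rceil$ steps, although $\lceil\Lambda/\sqrt{2\varepsilon}\,\rceil$ linear pieces suffice to approximate the solution. We prove that the factor $\sqrt n$ cannot be removed by any method that takes straight steps and stays, for every target, within a constant factor of an $\varepsilon$-accurate center prescribed before the segment is known. This holds for all search directions, step sizes and self-concordant barriers, already for nearest correlation matrix problems with small $\Lambda$ and $\varepsilon$. If the method may move freely among the $\varepsilon$-accurate centers of a $\nu$-self-concordant barrier, the bound loses only a factor $\mathcal O(\sqrt{\log(\nu n)})$. For prescribed centers and polynomial arcs of degree $q$, a diagonal example gives the bound $\Omega(R/(q\sqrt{\log R}))$, where $R$ is of order $\Lambda\sqrt{n/\varepsilon}$ and $64\le R\le 2^{n/2}$.

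*Keywords:* semidefinite least-squares problem; interior-point method; self-concordant barrier; parametric optimization; lower bound

*MSC 2020:* 90C22, 90C31, 90C51, 90C60

## 1. Introduction

Write $\mathbb S^n$ for the real symmetric matrices of order $n$, with inner product $A\bullet B=\operatorname{Tr}(AB)$ and Frobenius norm $\|\cdot\|_F$. Given $A_1,\dots,A_m\in\mathbb S^n$, $b\in\mathbb R^m$ and a *target* $C\in\mathbb S^n$, the semidefinite least-squares (SDLS) problem is

$$(\mathcal P_C)\qquad p^*(C)=\min_X\ f_C(X)=\tfrac12\|X-C\|_F^2\quad\text{s.t. } A_i\bullet X=b_i,\ i=1,\dots,m,\quad X\succeq0 .$$

Its dual is

$$(\mathcal D_C)\qquad \max_{X,y,Z}\ b^\top y-\tfrac12\|X\|_F^2+\tfrac12\|C\|_F^2\quad\text{s.t. } X-Z-\sum_{i=1}^m y_iA_i=C,\quad Z\succeq 0 .$$

A feasible $X$ is an *$\varepsilon$-solution* if $r_C(X):=f_C(X)-p^*(C)\le\varepsilon$. The best known case is the nearest correlation matrix (NCM) problem [13], [19], in which $X$ must have unit diagonal.

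Daili and Achache [8] gave an interior-point (IP) algorithm that solves SDLS, from a suitable start, in $\mathcal O(\sqrt n\log(n/\varepsilon))$ full Nesterov-Todd (NT) steps. They proposed other search directions and larger steps as subjects for further study. It is natural to ask whether such changes, or a change of barrier as in [15], [20], can remove the factor $\sqrt n$. The classical lower bounds concern the logarithmic barrier [10], [21] or short steps [18]. Allamigeon et al. [1] bound the number of pieces of any polygonal line that stays near the central path, and [2] extends this to all self-concordant barriers. These two papers exclude strong polynomiality by means of very large data. They do not determine the dimension factor in a bound that depends on the accuracy.

The same question arises when the data move and a solution has to be maintained, as when an estimated correlation matrix is updated. Upper bounds and algorithms for warm starts and time-varying problems are given in [4], [7], [11], [24]. The number of pieces needed to approximate a solution path is known to be of order $1/\sqrt\varepsilon$ in the worst case [12]; see also [16]. That bound contains no dimension factor. We know of no earlier lower bound showing that IP tracking must pay one for every barrier.

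In this paper, we answer the question for a target that moves along a segment of length $\Lambda$. A method fixes in advance which $\varepsilon$-solutions of each problem $\mathcal P_C$ are its *centers*. For every target on the segment, its trajectory must pass through an $\varepsilon$-solution $Y$ with $Y\preceq\Gamma X$ for some center $X$. Put

$$R=\Lambda\sqrt{\frac{n}{\Gamma\varepsilon}}. \tag{1.1}$$

Our results are the following.

- For every strictly feasible SDLS and $4\le\Gamma\le n$, the logarithmic barrier allows tracking with $\lceil3R\rceil$ straight steps. For $\Gamma=4$, this order is attained by full NT-steps from a well-centered start (Theorem 3.1).
- For the NCM problem with $n\ge6$, $\Lambda\le\Lambda_0(n)$ and $\varepsilon\le1/2$, every measurable choice of one center per target needs $\Omega(R)$ straight steps on some segment. With $M$ centers per target, the bound is $\Omega(R/\sqrt{\ln 2M})$. If all $\varepsilon$-accurate points of the central path of a $\nu$-self-concordant barrier are allowed, it is $\Omega(R/\sqrt{\ln(\nu n)})$ (Theorem 4.1).
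- For $64\le R\le2^{n/2}$, there is a diagonal SDLS on which every measurable choice of one center per target needs $\Omega(R/(q\sqrt{\log R}))$ polynomial arcs of degree $q$ on some segment (Theorem 4.2).

The upper bound is a routine adaptation of [8], [9], and the contribution lies in the lower bounds. These concern tracking only. We claim nothing about a single solve with a fixed target, or about methods that give up accuracy or centrality on part of the segment.

The idea is that a center can afford a total slack of only $\varepsilon$, and must distribute it before the direction of motion is known. In most directions the slack is then of order $\varepsilon/n$, and the curvature of the feasible set limits a step to length about $\sqrt{\varepsilon/n}$. Counting pieces of a trajectory follows [1], [2]. A related sharing of an error budget among coordinates occurs in smooth approximation on Hilbert space [22].

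Throughout, $|\cdot|$ is the Euclidean norm, $\|\cdot\|_2$ the spectral norm, and $e$ a vector of ones. The projection of $S\in\mathbb S^n$ onto the positive semidefinite cone is $[S]_+$.

Section 2 defines the tracking problem and the algorithm, and Section 3 analyzes the algorithm. Section 4 contains the two examples and the lower bounds. Section 5 concludes.

## 2. The tracking problem and the IP algorithm

Let $\mathcal F$ be the feasible set of $\mathcal P_C$; it does not depend on $C$. We assume that $\mathcal F$ contains a positive definite matrix and that the $A_i$ are linearly independent. A triple $(X,y,Z)$ is *feasible for $C$* if it satisfies the constraints of both $\mathcal P_C$ and $\mathcal D_C$, and *strictly feasible* if also $X,Z\succ0$. Every feasible triple satisfies $r_C(X)\le X\bullet Z$, and there is an optimal triple, for which $X^*Z^*=0$.

**Lemma 2.1.** *Let $(X^*,y^*,Z^*)$ be optimal for $C$, let $X\in\mathcal F$, and let $h=\|C'-C\|_F$. Then*

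$$r_C(X)=Z^*\bullet X+\tfrac12\|X-X^*\|_F^2, \tag{2.1}$$

$$r_{C'}(X)\le\Big(\sqrt{r_C(X)}+h/\sqrt2\Big)^2. \tag{2.2}$$

*Proof.* Expanding $f_C$ at $X^*$ and using $(X^*-C)\bullet(X-X^*)=Z^*\bullet X$ gives (2.1). Let $X'$ solve $\mathcal P_{C'}$ and put $t=\|X'-X^*\|_F$. By (2.1),

$$r_{C'}(X)=f_C(X)-f_C(X')+(C-C')\bullet(X-X')\le r_C(X)-\tfrac12t^2+h\big(\sqrt{2r_C(X)}+t\big).$$

Since $ht-t^2/2\le h^2/2$, we obtain (2.2). □

By (2.2) and convexity, linear interpolation of exact solutions at spacing at most $\sqrt{2\varepsilon}$ gives $\varepsilon$-solutions along any segment. This uses $\lceil\Lambda/\sqrt{2\varepsilon}\,\rceil$ pieces, whatever $n$ is.

### 2.1. Centers and trajectories

A *$\nu$-self-concordant barrier*, $\nu\ge1$, is a convex $C^3$ function $F$ on the relative interior of $\mathcal F$ that tends to infinity at the relative boundary and satisfies

$$|D^3F(X)[H,H,H]|\le2\|H\|_X^3,\qquad |DF(X)[H]|\le\sqrt\nu\,\|H\|_X .$$

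Here $H$ is any direction parallel to $\mathcal F$, and $\|H\|_X^2=D^2F(X)[H,H]$. We use two standard facts [17, Chapter 4]: $X+H\in\mathcal F$ whenever $\|H\|_X<1$, and $DF(X)[Y-X]\le\nu$ for all $Y\in\mathcal F$. The first implies

$$-\|H\|_X\,X\preceq H\preceq\|H\|_X\,X. \tag{2.3}$$

The second implies that the minimizer $X_F(C,\mu)$ of $f_C+\mu F$ is a $\nu\mu$-solution. For $F=-\ln\det$ we write $X(C,\mu)$. This matrix belongs to a feasible triple with $XZ=\mu I$.

**Definition 2.1.** A *centering rule of accuracy $\varepsilon$* assigns to each target $C$ a nonempty set $\Phi(C)$ of $\varepsilon$-solutions of $\mathcal P_C$. It is *$M$-valued* if $\Phi(C)=\{\Phi_1(C),\dots,\Phi_M(C)\}$ for Borel maps $\Phi_1,\dots,\Phi_M$.

Any barrier gives a 1-valued rule once $\mu$ is prescribed, as a constant or a Borel function of $C$, so that the centers are $\varepsilon$-solutions. A method that chooses $\mu$ freely uses the rule

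$$\Phi_F(C)=\{X_F(C,\mu):\ \mu>0,\ r_C(X_F(C,\mu))\le\varepsilon\}.$$

Only the true error is restricted here. We do not require $\nu\mu\le\varepsilon$.

**Definition 2.2.** A *trajectory with $N\ge1$ steps of degree $q$* is a continuous map $Y\colon[0,N]\to\mathcal F$ that is a polynomial of degree at most $q$ on each interval $[k,k+1]$. It is *straight* if $q=1$. It *tracks* the segment $[C_0,C_1]$ with respect to $\Phi$, with *width* $\Gamma\ge1$, if there is a nondecreasing map $\tau\colon[0,1]\to[0,N]$ such that, for every $s\in[0,1]$ and $C=(1-s)C_0+sC_1$,

$$r_C(Y(\tau(s)))\le\varepsilon\qquad\text{and}\qquad Y(\tau(s))\preceq\Gamma X\ \text{ for some } X\in\Phi(C). \tag{2.4}$$

The trajectory may be chosen with full knowledge of the segment, and its directions and step sizes are arbitrary. By (2.3), the ellipsoid $\|Y-X\|_X\le\beta$ of any barrier has width $1+\beta$. Lemma 3.2 will show that the neighborhood used in [8] has width $12$.

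### 2.2. The NT search directions

Let $(X,y,Z)$ be strictly feasible for $C$, and let the target move to $C+E$. With $P=X^{1/2}(X^{1/2}ZX^{1/2})^{-1/2}X^{1/2}$, the NT direction is the unique solution of

$$\begin{cases}\Delta X-\Delta Z-\sum_{i}\Delta y_iA_i=E,\\ A_i\bullet\Delta X=0,\quad i=1,\dots,m,\\ \Delta X+P\Delta ZP=\mu Z^{-1}-X.\end{cases}\tag{2.5}$$

For $E=0$ this is the system of [8]. As there, put $D=P^{1/2}$ and

$$V=\frac{D^{-1}XD^{-1}}{\sqrt\mu}=\frac{DZD}{\sqrt\mu},\qquad D_X=\frac{D^{-1}\Delta XD^{-1}}{\sqrt\mu},\qquad D_Z=\frac{D\Delta ZD}{\sqrt\mu}.$$

Then $D_X+D_Z=P_V:=V^{-1}-V$. The proximity measure is $\delta(X,Z;\mu)=\frac12\|P_V\|_F$.

### 2.3. Algorithm

The algorithm keeps $\mu$ fixed and moves the target in equal increments.

> **Algorithm 1**
>
> **Input:** $\varepsilon>0$; targets $C_0,C_1$ with $\Lambda=\|C_1-C_0\|_F>0$; $\mu=\varepsilon/(4n)$; a triple $(X,y,Z)$, strictly feasible for $C_0$, with $\delta(X,Z;\mu)\le1/4$.
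>
> Set $N=\lceil3\Lambda\sqrt{n/\varepsilon}\,\rceil$ and $E=(C_1-C_0)/N$.
>
> **Repeat** $N$ times: solve (2.5) and set $(X,y,Z):=(X+\Delta X,\ y+\Delta y,\ Z+\Delta Z)$.

By Lemma 3.1 below, two steps with $E=0$ turn any point with $\delta\le1/\sqrt2$, the threshold of [8], into an admissible input.

## 3. The analysis of the algorithm

### 3.1. Feasibility and proximity

The first lemma extends the usual estimate for a full NT-step [8], [9] to $E\ne0$.

**Lemma 3.1.** *If $\omega^2:=\delta(X,Z;\mu)^2+\|E\|_F^2/(4\mu)<1$, then the full step gives a strictly feasible triple for $C+E$, and*

$$\delta(X+\Delta X,Z+\Delta Z;\mu)\le\frac{\omega^2}{\sqrt{2(1-\omega^2)}} .$$

*Proof.* The linear constraints hold by (2.5), which also gives

$$\mu D_X\bullet D_Z=\|\Delta X\|_F^2-E\bullet\Delta X\ge-\tfrac14\|E\|_F^2 .$$

Hence $Q_V=D_X-D_Z$ satisfies $\|Q_V\|_F^2=\|P_V\|_F^2-4D_X\bullet D_Z\le4\omega^2$. For $D_{XZ}=\frac14(P_V^2-Q_V^2)$, it follows that $D_{XZ}\succeq-\omega^2I$ and $\|D_{XZ}\|_F^2\le2\omega^4$.

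The symmetric part of $U(\alpha)=(V+\alpha D_X)(V+\alpha D_Z)$ is $(1-\alpha)V^2+\alpha I+\alpha^2D_{XZ}$. It is positive definite for $0\le\alpha\le1$. So neither factor becomes singular, and both remain positive definite.

The eigenvalues $\lambda_i$ of $U(1)$ are therefore real and at least $1-\omega^2$. Moreover, $\sum_i(\lambda_i-1)^2=\operatorname{Tr}\big((U(1)-I)^2\big)\le\|D_{XZ}\|_F^2$, because the antisymmetric part contributes a nonpositive term. The square of the new proximity is $\frac14\sum_i(\lambda_i-1)^2/\lambda_i$, and the claim follows. □

The next lemma compares an iterate with the center of a nearby target.

**Lemma 3.2.** *Let $(X,y,Z)$ be strictly feasible for $C$. Put $\delta=\delta(X,Z;\mu)$, $\zeta=\delta+\sqrt{1+\delta^2}$ and $h=\|C'-C\|_F$. Then*

$$X\preceq\Big(2\zeta+\zeta^2\Big(4\delta^2+\frac{h^2}{4\mu}\Big)\Big)X(C',\mu).$$

*In particular, if $\delta\le1/4$, then*

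$$X\preceq\Big(3+\frac{h^2}{2\mu}\Big)X(C',\mu),\qquad r_{C'}(X)\le3.3\,n\mu+h^2. \tag{3.1}$$

*Proof.* Let $X'=X(C',\mu)$, $Z'=\mu X'^{-1}$ and $G=D^{-1}X'D^{-1}/\sqrt\mu$. Feasibility gives

$$\mu(V-G)\bullet(V-G^{-1})=(X-X')\bullet(Z-Z')=\|X-X'\|_F^2-(C-C')\bullet(X-X')\ge-\frac{h^2}4 .$$

Rearranging,

$$V\bullet(G+G^{-1}-2I)\le\|V-I\|_F^2+\frac{h^2}{4\mu}\le4\delta^2+\frac{h^2}{4\mu}=:t .$$

We have $G+G^{-1}-2I\succeq0$ and $\zeta^{-1}I\preceq V\preceq\zeta I$. Hence $G^{-1}\preceq(2+\zeta t)I$ and $V\preceq\zeta(2+\zeta t)G$, which is the first claim.

If $\delta\le1/4$, then $\zeta\le1.281$ and $\zeta^2\le1.65$. This gives the first part of (3.1). The second follows from (2.2) and $r_C(X)\le X\bullet Z\le\zeta^2n\mu$. □

### 3.2. Iterations bound

**Theorem 3.1.** *Let $\mu=\varepsilon/(4n)$ and $\Phi(C)=\{X(C,\mu)\}$, and consider any segment of length $\Lambda>0$.*

(i) *Algorithm 1 is well defined. The straight trajectory through its iterates tracks the segment with width $4$ in $\lceil3\Lambda\sqrt{n/\varepsilon}\,\rceil$ steps.*

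(ii) *If $4\le\Gamma\le n$, some straight trajectory tracks the segment with width $\Gamma$ in $\lceil3R\rceil$ steps.*

*Proof.* (i) Since $\|E\|_F^2\le4\mu/9$, we have $\omega^2\le\frac1{16}+\frac19<\frac14$. So Lemma 3.1 maintains strict feasibility and $\delta\le1/4$. Let $C$ lie between two consecutive targets. By (3.1), both corresponding iterates satisfy (2.4) for $C$ with $\Gamma=4$. Condition (2.4) is convex in $Y$, so we may take $\tau(s)=Ns$.

(ii) Join the centers of equally spaced targets. Now $h^2\le4\Gamma\mu/9$, and (3.1) applies in the same way, since $3+2\Gamma/9\le\Gamma$ and $3.3n\mu+4\Gamma\mu/9\le\varepsilon$. □

## 4. Lower bounds

### 4.1. Straight steps

**Example 4.1** (NCM problems). Let $n\ge6$, $k=\lfloor n/3\rfloor$ and $a=3k/2\ge3$. Split the first $3k$ indices into three groups of size $k$. The target $\bar C$ has unit diagonal. Its other entries are $15/16$ within a group, $-15/16$ between different groups, and $0$ elsewhere.

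In $\mathbb R^{3k}$, let $\Pi$ be the orthogonal projector onto the vectors that are constant on each group and orthogonal to $e$. Put

$$\bar X=a\Pi\oplus I_{n-3k},\qquad \bar Z=\Big(\frac a4(I-\Pi)+\frac5{16}ee^\top\Big)\oplus0 .$$

The entries of $a\Pi$ are $1$ within a group and $-1/2$ between groups. Thus $\bar X-\bar Z$ agrees with $\bar C$ off the diagonal. Also $\bar X\bar Z=0$ and $\bar X+\bar Z\succ0$. So $(\bar X,\bar Z)$ is a strictly complementary optimal pair, with $\|\bar X\|_2=a$ and $\|\bar Z\|_2=7a/8$.

Let $u$ equal $1/\sqrt{2k}$ on the second group, $-1/\sqrt{2k}$ on the third, and $0$ elsewhere. Let $W$ be the space of vectors supported on the first group and having sum zero. Its dimension is $d=k-1\ge n/8$. We consider the targets

$$C(c)=\bar C+E(c),\qquad E(c)=uc^\top+cu^\top,\qquad c\in W .$$

The matrix $E(c)$ has zero diagonal, and $\|E(c)\|_F=\sqrt2\,|c|$.

**Lemma 4.1.** *There are $\rho=\rho(n)>0$ and strictly complementary optimal pairs $(X_c,Z_c)$ for $C(c)$, smooth in $c$, with the following property. For $|c|\le2\rho$ and all unit vectors $w\in W$, the entries of $C(c)$ lie in $[-1,1]$, and*

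$$\|X_c-\bar X\|_2\le\tfrac12,\qquad\|Z_c\|_2\le a,\qquad\big|(\partial_wZ_c)\,w+\tfrac15u\big|\le\tfrac1{30}, \tag{4.1}$$

*where $\partial_w$ is the derivative with respect to $c$ in the direction $w$.*

*Proof.* Put $S=C+\operatorname{Diag}y$. If $\operatorname{diag}[S]_+=e$, then $X=[S]_+$ and $Z=[S]_+-S$ are optimal. At $\bar C$, this equation is solved by the nonsingular matrix $\bar S=\bar X-\bar Z$.

The map $S\mapsto[S]_+$ is smooth near $\bar S$. In an eigenbasis of $\bar S$, its derivative $\mathcal L$ multiplies the entry $(i,j)$ by the divided difference of $\max(t,0)$ at the eigenvalues $\lambda_i,\lambda_j$ (see [19], whose nonsingularity argument we follow). These numbers are nonnegative, and they are positive if $\lambda_i>0$ or $\lambda_j>0$.

Suppose that $H$ is diagonal and $\operatorname{diag}\mathcal L(H)=0$. Then $H\bullet\mathcal L(H)=0$, so $H\bar X=0$. Since $\bar X$ has unit diagonal, $H=0$. The implicit function theorem now gives a smooth solution $y(C)$ near $\bar C$.

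For $w\in W$, we have $\bar Su=au$ and $\bar Sw=-(a/4)w$. Hence $\mathcal L(E(w))=\frac45E(w)$, which has zero diagonal. The derivative of $y$ in the direction $E(w)$ therefore vanishes at $\bar C$, and $\partial_wZ_0=-\frac15E(w)$. For $|w|=1$ this gives $(\partial_wZ_0)w=-u/5$. All claims follow by continuity. □

Fix $0<\varepsilon\le1/2$ and a centering rule $\Phi$ of accuracy $\varepsilon$. We measure the slack that the rule provides in the direction $w$ by

$$\Psi(c,w)=\sup_{X\in\Phi(C(c))}\ \frac1a\,w^\top Z_cXZ_c\,w .$$

This function is Borel for an $M$-valued rule. It is also Borel for $\Phi_F$: since $X_F(C,\mu)$ is continuous, each set $\{\Psi>t\}$ is the projection of a $\sigma$-compact set. By (2.1) and (4.1), every $X\in\mathcal F$ satisfies

$$\operatorname{Tr}\Big(\frac1aZ_cXZ_c\Big)\le Z_c\bullet X\le r_{C(c)}(X). \tag{4.2}$$

Below, $\mathbb E_w$ is the mean over the unit sphere of $W$. The next lemma is the main step.

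**Lemma 4.2.** *Suppose that $\Psi$ is Borel and that $\mathbb E_w\Psi(c,w)\le K\varepsilon/d$ for all $|c|\le2\rho$. Let $0<\Lambda\le\rho/d$. Then there is a segment of length $\Lambda$ on which every straight tracking trajectory of width $\Gamma$ satisfies*

$$N+1\ge\frac{R}{480\sqrt K}.$$

*Proof.* *Choice of the segment.* Put $\ell=\Lambda/\sqrt2$. Choose independently and uniformly $c$ in the ball of radius $\rho$ in $W$, $w$ on the unit sphere, and $s$ in $[0,\ell]$. For fixed $w$ and $s$, the point $c+sw$ is uniform on a ball of radius $\rho$ inside the ball of radius $\rho(1+1/d)$ about $0$. Its density is thus at most $(1+1/d)^d<3$ times the uniform density on the larger ball, which does not depend on $w$. Hence the mean of $\Psi(c+sw,w)$ is at most $3K\varepsilon/d$. We may therefore fix $c$ and $w$ with

$$\frac1\ell\int_0^\ell\Psi(c+sw,w)\,ds\le\frac{3K\varepsilon}d. \tag{4.3}$$

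The targets $C(c+sw)$, $0\le s\le\ell$, form a segment of length $\Lambda$.

*Reduction to the vertices.* Let $Y_0,\dots,Y_N$ be the vertices of a straight trajectory that tracks this segment. Whenever $u^\top Y_iu>0$, put $g_i=Y_iu/(u^\top Y_iu)$. Then $g_i^\top u=1$, and the Cauchy-Schwarz inequality gives

$$Y_i\succeq(u^\top Y_iu)\,g_ig_i^\top .$$

Fix $s$, and let $Y$ be a point of the trajectory that satisfies (2.4) for $C(c+sw)$. By (2.1) and (4.1), $\|Y-\bar X\|_2\le\sqrt{2\varepsilon}+\frac12\le a/2$. So $u^\top Yu\ge a/2$ and $\|Y\|_2\le3a/2$.

The point $Y$ is a convex combination of two vertices. Both terms are positive semidefinite, and one of them contributes at least $a/4$ to $u^\top Yu$. For its index $i$,

$$\frac a4\,g_ig_i^\top\preceq Y\preceq\Gamma X\quad\text{for some }X\in\Phi(C(c+sw)). \tag{4.4}$$

In particular, $|g_i|^2\le6$.

*Each vertex serves few targets.* For every index with $|g_i|\le3$, define $\psi_i(s)=g_i^\top Z_{c+sw}\,w$. By (4.1),

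$$\psi_i'(s)\le-\tfrac15+\tfrac3{30}=-\tfrac1{10}.$$

If $s_i$ minimizes $|\psi_i|$ on $[0,\ell]$, then $|\psi_i(s)|\ge|s-s_i|/10$ on that interval. Evaluating the quadratic forms in (4.4) at $Z_{c+sw}w$ gives $\psi_i(s)^2\le4\Gamma\Psi(c+sw,w)$ for the index chosen there. Consequently,

$$\min_i\,(s-s_i)^2\le400\,\Gamma\,\Psi(c+sw,w),\qquad0\le s\le\ell. \tag{4.5}$$

Divide $[0,\ell]$ into at most $N+1$ intervals according to the nearest $s_i$. An interval of length $t$ contributes at least $t^3/12$ to the integral of the left-hand side of (4.5). By convexity, the mean of that side is at least $\ell^2/(12(N+1)^2)$. With (4.3), this yields

$$(N+1)^2\ge\frac{\ell^2d}{14400\,\Gamma K\varepsilon}\ge\frac{\Lambda^2n}{480^2\,\Gamma K\varepsilon}.\qquad\square$$

For a 1-valued rule, (4.2) shows that we may take $K=1$. For several centers, we use a standard maximal inequality.

**Lemma 4.3.** *If $B_1,\dots,B_M\succeq0$ have traces at most $\varepsilon$, then*

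$$\mathbb E_w\max_j\,w^\top B_jw\le\frac{4\varepsilon\ln(2M)}d .$$

*Proof.* Diagonalize the quadratic form of $B_j$ on $W$. In that orthonormal basis, $w^\top B_jw/\varepsilon$ is at most a convex combination of the numbers $w_i^2$. A standard Gaussian vector in $W$ can be written as $\gamma=|\gamma|w$, with $|\gamma|$ independent of $w$ and $\mathbb E|\gamma|^2=d$. Two applications of Jensen's inequality give

$$\mathbb E_w\exp\Big(\frac{d\,w^\top B_jw}{4\varepsilon}\Big)\le\mathbb E_w\exp\Big(\frac{d\,w_1^2}4\Big)\le\mathbb E\exp\Big(\frac{\gamma_1^2}4\Big)=\sqrt2 .$$

Sum over $j$, bound the maximum by the sum, and apply Jensen's inequality once more. □

The next lemma shows that the accurate part of any central path is dominated by a short list.

**Lemma 4.4.** *Let $F$ be a $\nu$-self-concordant barrier and $C$ a target. There are $\varepsilon$-solutions $X_1,\dots,X_M$, with $M\le2+\sqrt\nu\ln(\nu n)$, such that every $X\in\Phi_F(C)$ satisfies $r_C(X)\le\varepsilon/n$, or $X\preceq2X_j$ for some $j$.*

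*Proof.* Put $\mu=\exp t$, $X(t)=X_F(C,\mu)$, $r(t)=r_C(X(t))$ and $\kappa(t)=\|\dot X\|_X$. The curve $X(t)$ is continuously differentiable by the implicit function theorem. It satisfies $(X-C)\bullet H+\mu DF(X)[H]=0$ for all $H$ parallel to $\mathcal F$. Differentiating this equation and taking $H=\dot X$, we find

$$\dot r=-\mu DF(X)[\dot X]=\|\dot X\|_F^2+\mu\kappa^2 .$$

Thus $r$ is nondecreasing, and $\mu\kappa^2\le\dot r\le\mu\sqrt\nu\,\kappa$.

For $t\le t_0:=\ln(\varepsilon/(\nu n))$, we have $r(t)\le\nu\mu\le\varepsilon/n$. It remains to cover the interval $J=\{t\ge t_0: r(t)\le\varepsilon\}$. Use $\kappa\le\sqrt\nu$ for $t\le\ln\varepsilon$, and $\kappa\le\sqrt{\dot r/\mu}$ for larger $t$. The Cauchy-Schwarz inequality gives

$$\int_J\kappa\,dt\le\sqrt\nu\ln(\nu n)+\Big(\int_J\dot r\,dt\Big)^{1/2}\Big(\int_{\ln\varepsilon}^\infty\exp(-t)\,dt\Big)^{1/2}\le\sqrt\nu\ln(\nu n)+1 .$$

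So we can choose $M\le2+\sqrt\nu\ln(\nu n)$ points $t_j\in J$ such that every $t\in J$ satisfies $|\int_{t_j}^t\kappa|\le1/2$ for some $j$. By (2.3), $|\frac d{dt}\ln(v^\top X(t)v)|\le\kappa(t)$ for all $v\ne0$. Hence $X(t)\preceq\exp(1/2)X(t_j)\preceq2X(t_j)$. □

**Theorem 4.1.** *Consider the NCM problem of order $n\ge6$. There is $\Lambda_0(n)>0$ such that the following holds for $0<\Lambda\le\Lambda_0(n)$, $0<\varepsilon\le1/2$ and $\Gamma\ge1$.*

(i) *For every $M$-valued centering rule of accuracy $\varepsilon$, there is a segment of length $\Lambda$ on which every straight tracking trajectory of width $\Gamma$ satisfies*

$$N+1\ge\frac{\Lambda}{960}\sqrt{\frac n{\Gamma\varepsilon\ln(2M)}} .$$

(ii) *For every $\nu$-self-concordant barrier $F$, there is a segment of length $\Lambda$ on which every straight trajectory that tracks with respect to $\Phi_F$, with width $\Gamma$, satisfies*

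$$N+1\ge\frac{\Lambda}{2000}\sqrt{\frac n{\Gamma\varepsilon\ln(\nu n)}} .$$

*All targets on these segments have unit diagonal, entries in $[-1,1]$, and strictly complementary solutions.*

*Proof.* Take $\Lambda_0=\rho/d$. In case (i), (4.2) and Lemma 4.3 allow $K=4\ln(2M)$ in Lemma 4.2.

In case (ii), fix $c$ and take the matrices $X_j$ of Lemma 4.4 for the target $C(c)$. Put $B_j=Z_cX_jZ_c/a$. By (4.2),

$$\Psi(c,w)\le\frac\varepsilon n+2\max_j\,w^\top B_jw .$$

Since $n\ge6$, we have $2M\le4+\nu n\le(\nu n)^2$. Lemma 4.3 then allows $K=1+16\ln(\nu n)\le17\ln(\nu n)$. Lemma 4.2 completes the proof, because $480\sqrt{17}<2000$. □

In the range of Theorem 4.1, and for $4\le\Gamma\le n$, the best 1-valued rule therefore needs $\Theta(1+R)$ straight steps in the worst case. For constant width, Algorithm 1 attains this order.

**Remark 4.1.** The hard segments are typical within Example 4.1. By Markov's inequality in the proof of Lemma 4.2, half of each lower bound holds for at least three quarters of the pairs $(c,w)$.

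**Remark 4.2.** The same proof applies to projection onto the cone itself ($m=0$). Take a unit vector $u$, $a=3$, $\bar X=auu^\top$, $\bar Z=\frac a4(I-uu^\top)$, $\bar C=\bar X-\bar Z$ and $W=u^\perp$. This problem is homogeneous, so both lower bounds then hold for all $\Lambda,\varepsilon>0$.

### 4.2. Curved steps

The preceding proof uses that each point of a step is a convex combination of its endpoints. For higher-order steps we use a polytope on which the solution oscillates. It comes from the sawtooth expansion of $x^2$ [23] and its linear relaxation [3], a folding construction of the kind introduced in [5]. The construction and the averaging below are for diagonal matrices, so they also apply to convex quadratic programming; exponentially long parametric paths for such programs are known from [14], [16], and for linear programs from [6].

**Example 4.2.** Fix integers $j,k\ge1$ with $k(2j+2)\le n$. For $g=(g_0,\dots,g_j)$, let $\sigma(g)\in\mathbb R^{2j+1}$ consist of $g_j$ and

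$$\sigma_i^-=g_{i-1}-\tfrac12g_i,\qquad\sigma_i^+=1-g_{i-1}-\tfrac12g_i,\qquad i=1,\dots,j .$$

On the polytope $\mathcal Q=\{g:\sigma(g)\ge0\}$, all entries of $g$ and of $\sigma(g)$ lie in $[0,1]$.

Put $\eta=\sqrt{\varepsilon/n}$. The equality constraints require $X$ to be diagonal, with $k$ blocks of the form $(g_0^l,\ \eta\sigma(g^l))$, $l=1,\dots,k$, followed by ones. Thus $\mathcal F$ is an affine copy of $\mathcal Q^k$. The choice $g^l=e/2$ gives a strictly feasible point.

For $\xi$ in the grid $\mathcal G=\{p/2^j:p=0,\dots,2^j\}$, define

$$L_\xi(g)=(1-2\xi)g_0+\xi^2-\sum_{i=1}^j4^{-i}g_i .$$

**Lemma 4.5.** *Let $\xi=p/2^j\in\mathcal G$. Then $L_\xi$ is a nonnegative linear combination of the entries of $\sigma$, and it vanishes at a point of $\mathcal Q$ with $g_0=\xi$. Moreover,*

$$L_\xi(g)\ge4^{-j}\,|g_j-(p\bmod2)|\qquad\text{for all }g\in\mathcal Q .$$

*Proof.* Put $\xi_0=\xi$ and $\xi_i=\min(2\xi_{i-1},\,2-2\xi_{i-1})$. The integer $2^{j-i}\xi_i$ has the parity of $p$, so $\xi_j=p\bmod2$. Let $t_i=(1-2\xi_i)g_i+\xi_i^2$. Direct substitution gives

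$$t_{i-1}-\tfrac14t_i-\tfrac14g_i=|1-2\xi_{i-1}|\,\sigma_i^\pm,$$

with the sign $-$ if $\xi_{i-1}\le1/2$ and $+$ otherwise. Multiplying by $4^{1-i}$ and summing,

$$L_\xi(g)=\sum_{i=1}^j4^{1-i}|1-2\xi_{i-1}|\,\sigma_i^\pm+4^{-j}t_j .$$

Here $t_j=g_j$ if $p$ is even, and $t_j=1-g_j=\sigma_j^-+\sigma_j^+$ if $p$ is odd. All terms vanish at $g=(\xi_0,\dots,\xi_j)\in\mathcal Q$. □

**Theorem 4.2.** *Let $\Lambda,\varepsilon>0$ and $\Gamma\ge1$, and suppose that the number $R$ in (1.1) satisfies $64\le R\le2^{n/2}$. Then there are strictly feasible SDLS constraints of order $n$, depending on these parameters and admitting only diagonal matrices, with the following property. For every 1-valued centering rule of accuracy $\varepsilon$, there is a segment of length $\Lambda$ on which every tracking trajectory of degree $q$ and width $\Gamma$ satisfies*

$$N\ge\frac{R}{128\,q\sqrt{\log_2R}} .$$

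*Proof.* Multiplying all matrices by $t>0$ and $\varepsilon$ by $t^2$ leaves $R$ unchanged. So we may assume $\Lambda=2$.

Let $j$ be the largest integer with $1024\,j\,4^j\le R^2$. Then $1\le j\le\log_2R-5$, so $2j+2\le n$. Use Example 4.2 with $k=\lfloor n/(2j+2)\rfloor\ge n/(8j)$. Since $R^2=4n/(\Gamma\varepsilon)$ and $j$ is maximal,

$$4^j\le\frac k{32\,\Gamma\varepsilon},\qquad2^j\ge\frac R{64\sqrt{\log_2R}}. \tag{4.6}$$

By Lemma 4.5, $L_0(g)=\beta^\top\sigma(g)$ for some vector $\beta$. For $x\in[0,1]^k$, let $C(x)$ be the diagonal target with blocks $(2x_l,\ -\beta/(2\eta))$, followed by ones. Expanding the squares gives

$$2f_{C(x)}(X)=\sum_{l=1}^k\Big((g_0^l-x_l)^2+L_{x_l}(g^l)+\eta^2|\sigma(g^l)|^2\Big)+\text{const},\qquad x\in\mathcal G^k,$$

where the constant does not depend on $X$. At the points supplied by Lemma 4.5, the sum is at most $n\eta^2=\varepsilon$. Hence every $\varepsilon$-solution, and in particular the center of $C(x)$, satisfies

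$$\sum_{l=1}^kL_{x_l}(g^l)\le3\varepsilon .$$

Average this inequality over $x\in\mathcal G^k$. For some index $l$, the $l$th term at the center has mean at most $3\varepsilon/k$. The same is then true on some grid line parallel to the $l$th axis. The targets along this line span a segment of length $2$.

Let $Y$ track this segment, and let $z(t)\in[0,1]$ be the coordinate $g_j^l$ of $Y(t)$. Put

$$\theta_p=\big|z(\tau(p/2^j))-(p\bmod2)\big|,\qquad p=0,\dots,2^j .$$

The function $L_\xi(g^l)$ is a nonnegative combination of diagonal entries. By (2.4), its value at the tracking point is at most $\Gamma$ times its value at the center. Lemma 4.5 and (4.6) now show that the mean of the $\theta_p$ is at most $3\cdot4^j\Gamma\varepsilon/k\le1/8$.

Since $\tau$ is nondecreasing, the total variation of $z$ is at least

$$\sum_{p=1}^{2^j}(1-\theta_{p-1}-\theta_p)\ge2^j-\frac{2^j+1}4\ge2^{j-1}.$$

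On each step, $z$ is a polynomial of degree at most $q$ with values in $[0,1]$, so its variation is at most $q$. Therefore $Nq\ge2^{j-1}$, and (4.6) completes the proof. □

## 5. Conclusion and future work

For straight steps, constant width and centers prescribed in advance, the worst-case cost of tracking an SDLS solution is of order $1+\Lambda\sqrt{n/\varepsilon}$. The logarithmic barrier with full NT-steps attains this order, and no other barrier, direction or step size improves it, even on short segments of strictly complementary NCM problems. Without the centering requirement, order $1+\Lambda/\sqrt\varepsilon$ suffices. The factor $\sqrt n$ is thus the cost of fixing the centers before the motion is known.

We do not know whether the logarithmic factors in Theorem 4.1(ii) and Theorem 4.2 are necessary. Our results also leave open the combination of curved steps with a free choice of $\mu$. Finally, it would be interesting to know whether an efficient method that adapts its barrier to the observed motion can approach the dimension-free bound.
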